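# Identification and Tracking Control of Fully Actuated Systems in Feedback-Denied Regions using Deep Neural Networks Trained on Return Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network (DNN) model can replace state feedback during an outage if it is accurate where the outage occurs. Existing DNN-based adaptive controllers, however, learn only where the state is measured. This paper shows that the dynamics can also be identified where the state is never measured. The plant is second order and fully actuated, with known Lipschitz control effectiveness and an unknown time-invariant Lipschitz drift. Its state is available only near a dock. The main result is a global stability estimate: if a Lipschitz model returns the plant, in open loop, to within $\mu$ of the dock for every speed profile in a test family along a closed path, then the unmeasured position error is $O(\mu)$ along the entire path. Let $\delta$ bound the noise, disturbance, docking error, and DNN reconstruction error. For sufficiently small $\delta$, finitely many excursions, all of which return to the dock, yield a DNN with drift error $O(\delta^{1/3})$ on a prescribed compact set. This DNN tracks closed references of bounded duration and acceleration without feedback, with position error $O(\delta)$ and velocity error $O(\delta^{2/3})$. All three exponents are optimal. For one smooth reference and a smooth plant with velocity-independent control effectiveness, $O(\delta^{-2}\log(1/\delta))$ excursions suffice for these accuracies along the reference. The constants can be large, and computational cost is not bounded.

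## I. Introduction

Patil, Griffis, Makumi, and Dixon [1] develop a composite adaptation law that identifies a DNN model while tracking a reference. One of their main motivations is intermittent loss of feedback. When an underwater vehicle loses its state measurements, the identified DNN supplies an open-loop input until they return. The accuracy of the DNN away from the measured trajectory is inferred from the weight estimation error, under a convexity assumption and persistence of excitation. The later result in [2] relaxes the excitation condition, and [3] uses parameters learned during feedback availability to lengthen the permissible outages.

Loss of feedback is often tied to location. In the path following problem of [4], the whole desired path lies outside the feedback region. The model is then needed at states that are never measured. Data collected inside the feedback region cannot determine a general Lipschitz drift at those states.

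One source of information remains. After an open-loop excursion, the system can measure how far it is from where it intended to return. This return error sums unknown effects along an unknown trajectory, and large errors can cancel before they are observed. Moreover, an excursion planned with a poor model may not return at all. The question is whether return errors suffice for identification and tracking, and with what accuracy.

**Main Contributions.** This paper answers the question for the class of plants in [1], namely fully actuated second order systems with known control effectiveness.

1. Theorem 1 bounds the unmeasured position error by a constant times the largest return error over a family of speed profiles along the same path. The model need not be close to the plant, and only Lipschitz continuity is used. If the control effectiveness does not depend on velocity, profiles that slow down once suffice.
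2. Theorem 2 identifies the drift on any prescribed compact set from finitely many excursions, none of which is lost, provided the uncertainty level $\delta$ is small enough. The resulting position error has the same order as with exact model knowledge. No excitation or convexity condition is assumed.
3. Theorem 3 gives a contractive update that needs $O(\delta^{-2}\log(1/\delta))$ excursions for one reference, under additional smoothness and velocity-independent control effectiveness. The exponent does not depend on the state dimension or the DNN size.
4. Theorem 4 shows that the orders $\delta$, $\delta^{2/3}$, and $\delta^{1/3}$ are optimal. They would remain optimal if position were recorded everywhere, with accuracy $\delta$, during learning.

Appendix A discusses related work, including motion tomography. Appendix B derives dwell-time conditions for outages longer than the training excursions.

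## II. Notation and Preliminaries

Euclidean and induced norms are denoted by $\|\cdot\|$. The supremum norm over time is $\|\cdot\|_\infty$, the supremum norm over a set $S$ is $\|\cdot\|_S$, and total variation is $\operatorname{Var}$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the known quantities $n,L,T,a$ introduced below, and may change from line to line. A DNN is identified with the function $\Phi:\mathbb R^{2n}\to\mathbb R^n$ that it realizes. Its architecture is unrestricted.

Let $y$ have a Lipschitz derivative on an interval of length between $2$ and $T+4$. Suppose that $\ddot y=h+\varrho$, where $h$ is $C$-Lipschitz. For $r\in(0,1]$,

$$\|\dot y\|_\infty\le \frac{2\|y\|_\infty}{r}+r\|\ddot y\|_\infty,\qquad \|h\|_\infty\le\frac{4\|y\|_\infty}{r^2}+Cr+\|\varrho\|_\infty, \tag{1}$$

$$\int\|\ddot y\|\,dt\le \frac{C\|y\|_\infty}{r^2}+r\left(2\|\ddot y\|_\infty+\operatorname{Var}\ddot y\right). \tag{2}$$

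The first inequality follows from Taylor's formula. The other two follow from the identity $y(t+r)-2y(t)+y(t-r)=\int_{-r}^r(r-|\tau|)\ddot y(t+\tau)\,d\tau$.

## III. Problem Formulation and Control Design

Consider the system

$$\ddot x=f(X)+g(X)u+d,\qquad X\triangleq(x,\dot x)\in\mathbb R^{2n}, \tag{3}$$

where $f$ is unknown, $g$ is known, $u\in\mathbb R^m$ is the input, and $d$ is an unknown measurable disturbance.

**Assumption 1.** The matrix $g$ has full row rank, with right pseudoinverse $g^+$. The functions $f,g,g^+$ are bounded by $L$ and $L$-Lipschitz, for a known $L\ge1$.

An *excursion* is the application of an open-loop input for a preselected duration, starting from the dock at $X=0$.

**Assumption 2.** There are known constants $r_0,\delta\in(0,1)$ with the following properties.

- Each excursion starts with $\|X\|\le\delta$, and $\|d\|_\infty\le\delta$.
- If it ends with $\|X\|\le r_0$, the terminal state is measured with error at most $\delta$, and local feedback resets the plant for the next excursion. Otherwise, the plant is *lost*.
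- The value $f(0)$ is known to within $\delta$. No other measurements are available.

The errors may be adversarial, and the capture radius $r_0$ may be arbitrarily small.

Fix $T,a>0$. Let $\Gamma$ be the set of $C^2$ curves $\gamma:\mathbb R\to\mathbb R^n$ that vanish outside $[0,T]$ and satisfy $\|\gamma''\|_\infty\le a$. Define

$$S_\gamma\triangleq\{(\gamma(s),\sigma\gamma'(s)):s\in[0,T],\ \sigma\in[0,1]\},\qquad S\triangleq\bigcup_{\gamma\in\Gamma}S_\gamma .$$

The set $S$ lies in the closed ball $\Omega$ of radius $aT(T+1)$ about the origin. It contains a neighborhood of the origin and scales linearly with $a$, so it contains any prescribed compact set when $a$ is large. The objective is to identify $f$ on $S$ and track every reference in $\Gamma$ without losing the plant.

**Assumption 3.** A set $\mathcal N$ of DNNs is given, each bounded by $L$ and $L$-Lipschitz on $\Omega$. Some unknown $\Phi^*\in\mathcal N$ satisfies $\|f-\Phi^*\|_\Omega\le\delta$.

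*Remark 1.* The set $\mathcal N$ may be a fixed architecture with bounded weights, as in [1]. It may also consist of all single-hidden-layer or deeper tanh networks that satisfy the stated bounds. In the latter case, after increasing $L$, Assumption 3 holds for every $\delta$, by mollification and the density of tanh networks in $C^1(\Omega)$ [5]. All training excursions below stay within distance $r_0$ of $\Omega$. Hence, known bounds on a larger ball can replace the global bounds in Assumption 1, by modifying $f$ and $g$ outside that ball.

### A. Control Development

The path $\gamma$ is traversed at a variable rate, according to

$$\dot s=\sigma,\qquad\dot\sigma=w,\qquad z\triangleq(s,\sigma). \tag{4}$$

A *pace* $\pi$ is a solution of (4) from $(-1,1)$ to $(T+1,1)$ with duration $T_\pi\le T+4$, such that $\sigma\in[0,1]$ and $w$ is a step function with values in $\{-1,0,1\}$. The set of paces is $\Pi$. The *nominal pace* $\sigma\equiv1$ reproduces $\gamma$ with a delay of one time unit.

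Let $\mathcal R\triangleq[0,T]\times[0,1]$ and $z_0=(s_0,\sigma_0)\in\mathcal R$. The *dip* at $z_0$ is the pace with

$$\sigma^2=\min\{1,\ \sigma_0^2+2|s-s_0|\}.$$

It cruises, decelerates to $z_0$, accelerates, and cruises again. Its parts before and after $z_0$ are the *approach* to $z_0$ and the *departure* from $z_0$. Each loses at most $1/2$ time unit relative to cruising. If $\sigma_0=0$, a wait of length $\tau\in[0,1]$ may be inserted at $z_0$. The set $\Pi_0\subset\Pi$ of dips, with or without a wait, is the union of two two-parameter families.

The planned state is $P(z)\triangleq(\gamma(s),\sigma\gamma'(s))$. Given a model $\Phi$, the open-loop controller of [1] applied to this plan is

$$u=g^+(P)\left(\sigma^2\gamma''(s)+w\gamma'(s)-\Phi(P)\right). \tag{5}$$

This input is bounded by $C$, independently of $\delta$. Let $e\triangleq x-\gamma(s)$ and $\xi\triangleq(e,\dot e)=X-P$. When $d=0$, substituting (5) into (3) yields

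$$\dot\xi=F_0(z,\xi)+wF_1(z,\xi), \tag{6}$$

$$F_0\triangleq\begin{bmatrix}\dot e\\ f(P+\xi)-\Phi(P)+G\left(\sigma^2\gamma''-\Phi(P)\right)\end{bmatrix},\qquad F_1\triangleq\begin{bmatrix}0\\G\gamma'\end{bmatrix},$$

where $G\triangleq(g(P+\xi)-g(P))g^+(P)$. Both $F_0$ and $F_1$ are continuous, and $C$-Lipschitz in $\xi$. Furthermore,

$$\|F_1\|\le C\|\xi\|,\qquad\text{and}\qquad\|F_1\|\le C\|e\|\ \text{ if } g=g(x). \tag{7}$$

The solution of (6) with $\xi(0)=0$ is the *ideal error*, and $R_\pi\triangleq\xi(T_\pi)$ is the *return error*. By Gronwall's inequality, the ideal and actual errors satisfy

$$\|\xi\|_\infty\le C\|f-\Phi\|_{S_\gamma},\qquad\|\xi_{\rm actual}-\xi\|_\infty\le C\delta. \tag{8}$$

Since $P=0$ at the end of a pace, the measured terminal state is $E_\pi=R_\pi+O(\delta)$.

### B. Return Error-Based Adaptation Laws

Both laws enlarge the excursions in stages $j=1,\dots,J$, with scale $c_j\triangleq j/J$. The initial model $\Phi_0$ is a constant estimate of $f(0)$, with error at most $\delta$ and norm at most $L$. The design constants $J,\rho,K,C_W$ are fixed in Section IV and do not depend on $\delta$.

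**Law 1 (all references).** Let $\mathcal N_\delta\subset\mathcal N$ be a finite $\delta$-net in $\|\cdot\|_\Omega$, which exists by the Arzelà–Ascoli theorem. At stage $j$, the candidates are the $\Phi\in\mathcal N_\delta$ with $\|\Phi-\Phi_{j-1}\|_{c_jS}\le2\rho$.

For each candidate, consider the inputs (5) with $\gamma\in c_j\Gamma$ and $\pi\in\Pi$, extended by zero to $[0,T+4]$. Let $U(t)\triangleq\int_0^tu\,d\tau$. The pairs $(T_\pi,U)$ form a totally bounded set in the supremum norm. Execute the inputs in a finite $\delta$-net of this set. Select as $\Phi_j$ a candidate whose largest measured $\|E_\pi\|$ is smallest.

**Law 2 (one reference $x_d$).** Let $\Pi_\delta\subset\Pi_0$ consist of the $O(\delta^{-2})$ dips whose parameters lie on a grid of mesh $\delta$. At stage $j$, set $\gamma=c_jx_d$ and $\Phi=\Phi_{j-1}$.

*Calibration.* For each $\pi\in\Pi_\delta$, divide $[0,T_\pi]$ into $K$ equal intervals $I_k$, and let $\nu\triangleq K^{-2}$. For each $k$ and each coordinate vector $\mathbf b_i\in\mathbb R^n$, execute (5) with $\nu g^+(P)\mathbf b_i$ added on $I_k$. Denote the measured terminal state by $E_{\pi ki}$. Among functions $W:[0,T_\pi]\to\mathbb R^{2n\times n}$ with Lipschitz derivative and

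$$\|W\|_\infty+\|\dot W\|_\infty+\|\ddot W\|_\infty+\operatorname{Var}\ddot W\le C_W, \tag{9}$$

select $\hat W_\pi$ to minimize $\max_{k,i}\|\nu^{-1}E_{\pi ki}-\int_{I_k}W\mathbf b_i\,dt\|$ to within $\nu$.

*Update.* Execute (5) for all $\pi\in\Pi_\delta$. Replace $\Phi$ by any $\Phi^+\in\mathcal N$ that minimizes

$$\mathcal L(\Phi^+)\triangleq\max_{\pi\in\Pi_\delta}\left\|E_\pi-\int_0^{T_\pi}\hat W_\pi\,(\Phi^+-\Phi)(P)\,dt\right\| \tag{10}$$

to within $\delta$. Perform this update $\lceil\log_2(1/\delta)\rceil$ times to obtain $\Phi_j$.

## IV. Stability Analysis

### A. From Return Errors to Unmeasured Errors

If all paces return accurately, then the error at $z$ is nearly independent of how $z$ was reached. Comparing accelerating and decelerating paces then relates the velocity error at any speed to the velocity error at rest. Waiting shows that the latter is small.

To make this precise, fix $\gamma\in\Gamma$ and a model $\Phi$ that is bounded by $L$ and $L$-Lipschitz on $\Omega$. Let $\mathcal P=\Pi$. If $g=g(x)$, the choice $\mathcal P=\Pi_0$ is also allowed. Define

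$$\mu\triangleq\sup_{\pi\in\mathcal P}\|R_\pi\|.$$

For $z\in\mathcal R$, let $\Xi(z)=(\Xi_e(z),\Xi_v(z))$ be the ideal position and velocity error at the end of the approach to $z$. This function is continuous. Set $\bar F_i(z)\triangleq F_i(z,\Xi(z))$.

A *segment* is a solution of (4) in $\mathcal R$ for which $w$ is a step function with values in $\{-1,0,1\}$. When $\mathcal P=\Pi_0$, a segment must also satisfy one of $w\equiv1$, $w\equiv-1$, $\sigma\equiv1$, or $\sigma\equiv0$.

**Lemma 1.** *Every segment of duration $t_1$ satisfies*

$$\left\|\Xi(z(t_1))-\Xi(z(0))-\int_0^{t_1}(\bar F_0+w\bar F_1)\,dt\right\|\le C\mu(1+t_1). \tag{11}$$

*Moreover, for $s\in[0,T]$ and $\sigma\in[0,1]$,*

$$\|\Xi_v(s,0)\|+\|\Xi(0,\sigma)\|+\|f(0)-\Phi(0)\|\le C\mu. \tag{12}$$

*Along every $\pi\in\mathcal P$, the ideal error satisfies $\|\xi-\Xi(z)\|\le C\mu$ while $z\in\mathcal R$, and $\|\xi\|\le C\mu$ otherwise.*

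*Proof.* Let $\xi$ solve (6) along a segment with $\xi(0)=\Xi(z(0))$, and let $t\le1$. Concatenate the approach to $z(0)$, the segment up to time $t$, and the departure from $z(t)$. The duration is at most $T+4$, so this is a pace. For the four special types of segment it is a dip, so it belongs to $\mathcal P$ in either case.

This pace and the dip at $z(t)$ have the same departure, which they begin with errors $\xi(t)$ and $\Xi(z(t))$, respectively. Their return errors differ by at most $2\mu$. Applying Gronwall's inequality backward along the departure yields

$$\|\xi(t)-\Xi(z(t))\|\le C\mu. \tag{13}$$

Substituting (13) into the integral form of (6) proves (11) for $t_1\le1$. Longer segments are handled by subdivision.

Applying (11) to a wait of length one gives $\|\bar F_0(s,0)\|\le C\mu$. The first block of $\bar F_0$ is $\Xi_v$, which gives the first bound in (12).

For $s\notin(0,T)$, (6) reduces to an autonomous equation $\dot\xi=V(\xi)$, with $V(0)=(0,f(0)-\Phi(0))$. The point $\Xi(0,0)$ is reached from $0$ along this equation in time $3/2$, and $V(\Xi(0,0))=\bar F_0(0,0)=O(\mu)$. Since $\|\frac{d}{dt}V(\xi)\|\le C\|V(\xi)\|$ almost everywhere, $V(0)=O(\mu)$. Hence $\|\dot\xi\|\le C(\mu+\|\xi\|)$ whenever $s\notin(0,T)$. Integrating forward from the start, or backward from the end, gives $\xi=O(\mu)$ on these parts of every $\pi\in\mathcal P$. This completes (12).

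Each $\pi\in\mathcal P$ therefore enters $\mathcal R$ with $\xi-\Xi(z)=O(\mu)$. Its part in $\mathcal R$ consists of at most $C$ segments of duration at most one. Applying (13) and Gronwall's inequality to each in turn proves the last assertion. ∎

The term $\bar F_0$ in (11) contains the unknown model error. The next lemma eliminates it. Define

$$q(s,\sigma)\triangleq\Xi(s,\sigma)-\Xi(s,0)-\int_0^\sigma\bar F_1(s,\sigma')\,d\sigma'.$$

**Lemma 2.** *Let $I=[s_1,s_2]\subset[0,T]$. Let $\Sigma:I\to[0,1]$ be positive on $[s_1,s_2)$, and suppose that $Y\triangleq\Sigma^2/2$ is continuous and piecewise affine with $|Y'|\le1$. Let $\varphi:I\to\{-1,1\}$ be a step function, which is constant if $\mathcal P=\Pi_0$. Then*

$$\left\|\int_I\varphi(s)\,q(s,\Sigma(s))\,ds\right\|\le C\mu\left(|I|+\Sigma(s_1)^2+\Sigma(s_2)^2\right). \tag{14}$$

*Proof.* In the coordinate $y=\sigma^2/2$, (4) becomes $dy/ds=w$ and $dt=ds/\sigma$. Let $\psi$ be a primitive of $\varphi$. The curves $y=c+\psi(s)$, $c\in\mathbb R$, partition the region $\{s\in I,\ 0<y<Y(s)\}$.

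Except for finitely many $c$, each curve meets the region in finitely many arcs and crosses its boundary transversally. Each closed arc is a segment with $w=\varphi(s)$. Its duration is finite, because $|dy/ds|=1$ and $y^{-1/2}$ is integrable at zero.

Apply (11) to these arcs, sum over them, and integrate over $c$. Count final endpoints positively and initial endpoints negatively. Changing variables on each side of the region gives the following signed endpoint measures.

| Side | Relation to $c$ | Signed measure |
|---|---|---|
| Left | $c=y-\psi(s_1)$ | $-dy$ |
| Right | $c=y-\psi(s_2)$ | $dy$ |
| Bottom | $c=-\psi(s)$ | $-\varphi\,ds$ |
| Top | $c=Y(s)-\psi(s)$ | $(\varphi-Y')\,ds$ |

In the interior, $dt\,dc=ds\,dy/\sigma=ds\,d\sigma$. Thus the number of arcs integrates to at most $Y(s_1)+Y(s_2)+3|I|$, and their total duration integrates to at most $|I|$. Consequently, the norm of

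$$\begin{aligned}&\int_0^{Y(s_2)}\Xi(s_2,\sqrt{2y})\,dy-\int_0^{Y(s_1)}\Xi(s_1,\sqrt{2y})\,dy\\&\quad-\int_IY'\,\Xi(s,\Sigma)\,ds-\int_I\int_0^{\Sigma}\bar F_0\,d\sigma\,ds+\int_I\varphi\,q(s,\Sigma)\,ds\end{aligned}$$

is bounded by the right side of (14). The same bound holds with $-\varphi$ in place of $\varphi$. Only the last term depends on $\varphi$, so subtraction proves (14). ∎

**Theorem 1.** *Let Assumption 1 hold, let $\gamma\in\Gamma$, and let $\Phi$ be any function that is bounded by $L$ and $L$-Lipschitz on $\Omega$. Let $\mathcal P=\Pi$, or let $g=g(x)$ and $\mathcal P=\Pi_0$. Set $\mu=\sup_{\pi\in\mathcal P}\|R_\pi\|$. Then the ideal error along every $\pi\in\mathcal P$, and the model error, satisfy*

$$\|e\|_\infty\le C\mu,\qquad\|\dot e\|_\infty\le C\mu^{2/3},\qquad\|f-\Phi\|_{S_\gamma}\le C\mu^{1/3}. \tag{15}$$

*If $\mathcal P=\Pi$, then also $\int\|\dot e\|\,dt\le C\mu$ along the nominal pace.*

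*Proof.* Let $\bar e(s)\triangleq\max_{\sigma\in[0,1]}\|\Xi_e(s,\sigma)\|$. Fix $z_0=(s_0,\sigma_0)\in\mathcal R$ with $s_0>0$. On $[0,s_0]$, the approach to $z_0$ has the nonincreasing speed profile

$$\Sigma(s)=\min\left\{1,\sqrt{\sigma_0^2+2(s_0-s)}\right\}.$$

It satisfies $s_0-s\le C\Sigma(s)^2$ and $\int_0^{s_0}ds/\Sigma\le T+1$. This part of the approach consists of at most two segments. The first block of (11), together with (12), gives

$$\|\Xi_e(z_0)\|\le C\mu+\left\|\int_0^{s_0}\Xi_v(s,\Sigma)\frac{ds}{\Sigma}\right\|. \tag{16}$$

For $\beta\in(0,1]$, apply Lemma 2 to the profile $\beta\Sigma$ on $[s,s_0]$. Then $Q(s)\triangleq\int_s^{s_0}\varphi(s')\,q(s',\beta\Sigma(s'))\,ds'$ satisfies $\|Q(s)\|\le C\mu\Sigma(s)^2$. Also, $Q/\Sigma\to0$ as $s\to s_0$, even if $\sigma_0=0$. Integration by parts yields

$$\left\|\int_0^{s_0}\varphi\,q(s,\beta\Sigma)\frac{ds}{\Sigma}\right\|\le\frac{\|Q(0)\|}{\Sigma(0)}+\int_0^{s_0}\frac{\|Q\|\,|\Sigma'|}{\Sigma^2}\,ds\le C\mu. \tag{17}$$

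Suppose first that $g=g(x)$ and $\mathcal P=\Pi_0$. Take $\beta=1$ and $\varphi\equiv1$ in (17). By (7), $\Sigma^{-1}\int_0^\Sigma\|\bar F_1\|\,d\sigma\le C\bar e(s)$. The definition of $q$ and (12) then give

$$\left\|\int_0^{s_0}\Xi_v(s,\Sigma)\frac{ds}{\Sigma}\right\|\le C\mu+C\int_0^{s_0}\bar e\,ds. \tag{18}$$

Suppose instead that $\mathcal P=\Pi$. Approximating the sign of each component of $q$ by step functions in (17) gives $\int_0^{s_0}\|q(s,\beta\Sigma)\|\,ds/\Sigma\le C\mu$. By (7),

$$\frac1\Sigma\int_0^{\beta\Sigma}\|\bar F_1\|\,d\sigma\le C\bar e(s)+C\int_0^\beta\|\Xi_v(s,\beta'\Sigma)\|\,d\beta'.$$

Define $N(\beta)\triangleq\int_0^{s_0}\|\Xi_v(s,\beta\Sigma)\|\,ds/\Sigma$. Using (12) and $\Sigma\le1$,

$$N(\beta)\le C\mu+C\int_0^{s_0}\bar e\,ds+C\int_0^\beta N(\beta')\,d\beta'.$$

Gronwall's inequality in $\beta$ bounds $N(1)$ by the right side of (18). Thus (18) holds in both cases.

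Substituting (18) into (16) and maximizing over $\sigma_0$ yields $\bar e(s_0)\le C\mu+C\int_0^{s_0}\bar e\,ds$. Therefore $\bar e\le C\mu$, and Lemma 1 gives $\|e\|_\infty\le C\mu$ along every $\pi\in\mathcal P$. When $\mathcal P=\Pi$, the bound on $N(1)$ for $z_0=(T,1)$ and Lemma 1 give the integral bound.

For the remaining estimates, assume $0<\mu\le1$. The case $\mu=0$ follows by letting $r\to0$ below, and the case $\mu>1$ follows from boundedness. Along a pace, $\ddot e$ is bounded and equals $h+O(\|\xi\|)$, where $h\triangleq(f-\Phi)(P)$ is $C$-Lipschitz in time.

The first inequality in (1), with $r=\mu^{1/2}$, gives $\|\xi\|_\infty\le C\mu^{1/2}$. The second, with $r=\mu^{1/3}$, gives $\|h\|_\infty\le C\mu^{1/3}$, and hence $\|\ddot e\|_\infty\le C\mu^{1/3}$. The first, now with $r=\mu^{1/3}$, gives $\|\dot e\|_\infty\le C\mu^{2/3}$. Every point of $S_\gamma$ is a planned state of some dip, which completes (15). ∎

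*Remark 2.* Varying the pace is essential. If $f=0$ and $g=1$, then $\ddot e=-\Phi(P)$. The nominal return error vanishes whenever this function has zero mean and zero first moment in time, however large $e$ becomes in between.

### B. Identification over a Region

**Theorem 2.** *Let Assumptions 1–3 hold. There are $J,\rho,\delta_0$, depending only on $n,L,T,a,r_0$, such that for $\delta\le\delta_0$, Law 1 terminates after finitely many excursions and never loses the plant. Its output satisfies*

$$\|f-\Phi_J\|_S\le C\delta^{1/3}.$$

*For every reference $\gamma\in\Gamma$, the controller (5) with $\Phi_J$ and the nominal pace gives actual errors*

$$\|e\|_\infty+\int\|\dot e\|\,dt\le C\delta,\qquad\|\dot e\|_\infty\le C\delta^{2/3}.$$

*Proof.* By (8), $\rho$ can be selected so that $\|f-\Phi\|_{S_\gamma}\le3\rho$ and $\delta\le\rho$ imply $\|\xi_{\rm actual}\|_\infty\le r_0$. Select $J\ge4LaT(T+1)/\rho$ and $\delta_0\le\rho/2$. The induction hypothesis is

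$$\|f-\Phi_{j-1}\|_{c_{j-1}S}\le\rho/2,$$

which holds for $j=1$.

Comparing the points $c_jX$ and $c_{j-1}X$ for $X\in S$ gives $\|f-\Phi_{j-1}\|_{c_jS}\le\rho$. Thus every candidate is within $3\rho$ of $f$ on $c_jS$, and every excursion of stage $j$ returns. Some element of $\mathcal N_\delta$ is within $2\delta$ of $f$ on $\Omega$. It is a candidate, and its measured return errors are $O(\delta)$ by (8). Hence the measured return errors of $\Phi_j$ are also $O(\delta)$.

To pass from the tested inputs to all inputs, let $X_1,X_2$ be undisturbed solutions from the origin with inputs $u_1,u_2$ bounded by $C$. Then

$$\dot x_1-\dot x_2=\int_0^t\left(f(X_1)-f(X_2)+(g(X_1)-g(X_2))u_1\right)d\tau+\int_0^tg(X_2)\,d(U_1-U_2).$$

The function $g(X_2)$ is $C$-Lipschitz in time, so integration by parts bounds the last term by $C\|U_1-U_2\|_\infty$. By Gronwall's inequality, the terminal state is $C$-Lipschitz in $(T_\pi,U)$. Therefore, the model $\Phi_j$ satisfies

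$$\sup_{\gamma\in c_j\Gamma}\ \sup_{\pi\in\Pi}\|R_\pi\|\le C\delta. \tag{19}$$

Since $c_j\Gamma\subset\Gamma$, Theorem 1 gives $\|f-\Phi_j\|_{c_jS}\le C\delta^{1/3}$, with $C$ independent of $j$. This is at most $\rho/2$ when $\delta_0$ is small, which closes the induction. The tracking bounds follow from (19) with $j=J$, Theorem 1, and (8). ∎

### C. Convergence with Polynomially Many Excursions

**Assumption 4.** The control effectiveness depends only on $x$. Furthermore, $f\in C^3$ and $g\in C^2$, with derivatives up to these orders bounded by $L$. The reference satisfies $x_d\in\Gamma\cap C^3$ and $\|x_d'''\|_\infty\le a$.

Fix $\gamma=c_jx_d$. Let $\mathcal H$ be the set of functions that are bounded by $2L$ and $2L$-Lipschitz on $\Omega$. It contains every model error $f-\Phi$ that occurs in Law 2. For $h\in\mathcal H$ and $\pi\in\Pi_0$, define

$$h_\pi(t)\triangleq h(P(z(t))),\qquad H_\pi(t)\triangleq\int_0^t(t-\tau)h_\pi(\tau)\,d\tau,$$

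$$D(h)\triangleq\sup_{\pi\in\Pi_0}\left(\|H_\pi\|_\infty+\|\dot H_\pi(T_\pi)\|\right).$$

The seminorm $D$ is bounded by $C$ on $\mathcal H$, and (1) gives

$$\|h_\pi\|_\infty\le CD(h)^{1/3},\qquad\|\dot H_\pi\|_\infty\le CD(h)^{2/3}. \tag{20}$$

Let $u^*$ be the input (5) with $\Phi=f$. Along $\pi$, define $A\triangleq\partial_x(f+gu^*)(P)$, with $u^*$ held fixed, and $B\triangleq\partial_{\dot x}f(P)$. For the model $\Phi=f-h$, the input is $u^*+g^+(P)h_\pi$. The ideal error therefore obeys

$$\ddot e=Ae+B\dot e+h_\pi+\varrho,\qquad\|\varrho\|\le C\left(\|\xi\|^2+\|e\|\,\|h_\pi\|\right). \tag{21}$$

Let $[\,W^0_\pi(t)\ \ W_\pi(t)\,]$ be the transition matrix of $\ddot e=Ae+B\dot e$ from $t$ to $T_\pi$, and set

$$\Lambda_\pi h\triangleq\int_0^{T_\pi}W_\pi h_\pi\,dt.$$

The adjoint equations $\dot W^0_\pi=-W_\pi A$ and $\dot W_\pi=-W^0_\pi-W_\pi B$ give

$$\ddot W_\pi=W_\pi A-\dot W_\pi B-W_\pi\dot B.$$

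A dip has at most four switches, so Assumption 4 bounds the norms and total variations of $A$ and $\dot B$ by $C$. Thus $C_W$ can be fixed so that every $W_\pi$ satisfies (9).

**Lemma 3.** *Let Assumptions 1 and 4 hold and $h\in\mathcal H$. For the model $f-h$ and every $\pi\in\Pi_0$,*

$$\|e\|_\infty+\|\dot e-\dot H_\pi\|_\infty\le CD(h),\qquad R_\pi=\Lambda_\pi h+O\left(D(h)^{4/3}\right). \tag{22}$$

*Moreover,*

$$D(h)\le C\max_{\pi\in\Pi_\delta}\|\Lambda_\pi h\|+C\delta. \tag{23}$$

*Proof.* Write $D=D(h)$ and $e_1\triangleq e-H_\pi$. Since $g$ does not depend on velocity,

$$\ddot e_1=B\dot H_\pi+O\left(\|H_\pi\|+\|\dot H_\pi\|^2+\|e_1\|+\|\dot e_1\|\right).$$

Integration by parts gives $\int_0^tB\dot H_\pi\,d\tau=O(D)$, and (20) gives $\|\dot H_\pi\|^2=O(D)$. Gronwall's inequality proves the first bound in (22). By (20) and (21), $\varrho=O(D^{4/3})$. Variation of constants then proves the second bound.

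Integrate (21) once and twice, treating $B\dot e$ by parts. This yields

$$D\le C\sup_{\pi\in\Pi_0}\left(\|e\|_\infty+\|R_\pi\|\right)+CD^{4/3}.$$

Theorem 1, with $3L$ in place of $L$, and (22) now give

$$D\le C\sup_{\pi\in\Pi_0}\|\Lambda_\pi h\|+CD^{4/3}.$$

Apply this inequality to $\epsilon h$, divide by $\epsilon$, and let $\epsilon\to0$. The last term disappears.

Changing the parameters of a dip by $\delta$ changes its switching times and duration by $O(\delta)$. Thus $A$, $B$, and $h_\pi$ change by $O(\delta)$ in $L^1$. Since $\Lambda_\pi h$ is the terminal state of (21) with $\varrho=0$, it also changes by $O(\delta)$. This proves (23). ∎

**Theorem 3.** *Let Assumptions 1–4 hold. There are $J,K,\delta_0,C'$, depending only on $n,L,T,a,r_0$, such that for $\delta\le\delta_0$, Law 2 uses at most $C'\delta^{-2}\log(1/\delta)$ excursions and never loses the plant. With its output $\Phi_J$, the actual errors along $x_d$ at the nominal pace, and the model error, satisfy*

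$$\|e\|_\infty\le C\delta,\qquad\|\dot e\|_\infty\le C\delta^{2/3},\qquad\|f-\Phi_J\|_{S_{x_d}}\le C\delta^{1/3}.$$

*Proof.* Consider a stage that begins with $h=f-\Phi$ satisfying $D(h)\le D_0$. The constants $K$, $D_0\le1$, $J$, and $\delta_0$ are selected in this order. By (20), it can be arranged that $\|h_\pi\|_\infty\le\nu^2$ and $\delta\le\nu^2$.

During calibration, (21) holds with $h_\pi$ replaced by $h_\pi+\nu\mathbf 1_{I_k}\mathbf b_i$. The actual error is $O(\nu)$, so the plant returns if $K$ is large. Furthermore,

$$\nu^{-1}E_{\pi ki}=\int_{I_k}W_\pi\mathbf b_i\,dt+O(\nu).$$

Since $W_\pi$ satisfies (9), the difference $Z\triangleq W_\pi-\hat W_\pi$ has integral $O(K^{-2})$ over each $I_k$. It is also $C$-Lipschitz, so $\|Z\|_\infty\le C/K$. By (1), (2), and (9),

$$\|Z\|_\infty+\|\dot Z\|_\infty+\int\|\ddot Z\|\,dt\le CK^{-1/3}.$$

Define $\hat\Lambda_\pi$ using $\hat W_\pi$ in place of $W_\pi$. For every $h\in\mathcal H$, two integrations by parts give

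$$\|(\Lambda_\pi-\hat\Lambda_\pi)h\|=\left\|\left(Z\dot H_\pi-\dot ZH_\pi\right)(T_\pi)+\int\ddot ZH_\pi\,dt\right\|\le CK^{-1/3}D(h). \tag{24}$$

For large $K$, the last term can be absorbed into the left side of (23). Hence (23) also holds for $\hat\Lambda_\pi$, with a constant independent of $K$.

Now consider an update with $D\triangleq D(f-\Phi)\le D_0$. Its excursions return, by (8) and (20). Let $\omega\triangleq K^{-1/3}D+D^{4/3}+\delta$. Equations (22) and (24) give $E_\pi=\hat\Lambda_\pi(f-\Phi)+O(\omega)$. Consequently, for every $\Phi'\in\mathcal N$,

$$\mathcal L(\Phi')=\max_{\pi\in\Pi_\delta}\|\hat\Lambda_\pi(f-\Phi')\|+O(\omega).$$

Taking $\Phi'=\Phi^*$ shows that $\inf\mathcal L=O(\omega)$. Taking $\Phi'=\Phi^+$ and applying (23) for $\hat\Lambda_\pi$ gives $D(f-\Phi^+)\le C_1\omega$, where $C_1\ge1$ is independent of $K$.

Require $C_1K^{-1/3}\le1/4$ and $C_1D_0^{1/3}\le1/4$. Then

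$$D(f-\Phi^+)\le\tfrac12D(f-\Phi)+C_1\delta. \tag{25}$$

If $6C_1\delta_0\le D_0$, all iterates satisfy $D\le D_0$, and the stage ends with $D\le3C_1\delta\le D_0/2$.

Increasing the scale by $1/J$ changes $h_\pi$, and hence $D$, by at most $C/J$. Select $J$ so that $C/J\le D_0/2$. At scale zero, $D(f-\Phi_0)\le C\delta\le D_0/2$ for small $\delta_0$. By induction, every stage begins with $D\le D_0$.

The error bounds follow from the final estimate $D\le3C_1\delta$, together with (20), (22), and (8). The number of excursions is $J|\Pi_\delta|\left(nK+\lceil\log_2(1/\delta)\rceil\right)$. ∎

*Remark 3.* The loss (10) is convex in the function $\Phi^+$. If $\mathcal N$ consists of all tanh networks of a fixed depth and arbitrary width that satisfy the bounds in Assumption 3, then $\mathcal N$ is also convex. For a fixed architecture, (10) is generally nonconvex in the weights.

## V. Optimality of the Error Bounds

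In this section, $n=m=1$, $g=1$, and $r_0\le1/4$. A *learner* is any deterministic procedure that performs finitely many excursions, never loses the plant, and then outputs a model and an open-loop input. All its inputs have magnitude at most $\bar u$ and duration at most $T+4$. Fix a reference that equals $1+\frac32(t-t_0)$ near some time $t_0$. Constants in this section may also depend on $\bar u$ and this reference.

**Theorem 4.** *There is $c>0$ such that, for all sufficiently small $\delta$, the worst-case errors of every learner under Assumptions 1 and 2 are at least $c\delta$ in position, $c\delta^{2/3}$ in velocity, and $c\delta^{1/3}$ in the drift on $[\frac12,\frac32]\times[1,2]$. This remains true if, after each excursion, the learner also receives the entire position history with error at most $\delta$.*

*Proof.* For $f=0$, the disturbances $d=\pm\delta$ during the final run produce positions that differ by $\delta t^2$. This proves the position bound.

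Select smooth functions $\psi$ and $\alpha$, compactly supported in $(-1,1)$ and $(1,2)$, with $\psi(0)\alpha(3/2)\ne0$. For $0<r\le1/2$, define

$$f_1(x,v)\triangleq r\,\psi'\!\left(\frac{x-1}r\right)\alpha(v),\qquad k(x,v)\triangleq r^2\psi\!\left(\frac{x-1}r\right)\frac{\alpha(v)}v.$$

Scale $\alpha$ so that $f_1$ is bounded by $1/2$ and $1/2$-Lipschitz for all such $r$. Let $(x_1,v_1)$ and $(x_0,v_0)$ be the undisturbed solutions from the origin for the drifts $f_1$ and $0$, under the same input.

Let $\mathcal B\triangleq\{|x-1|<r,\ 1<v<2\}$. After any time at which $(x_1,v_1)\in\mathcal B$, the inequality $v_1\ge1/2$ persists for a time $1/(2\bar u+2)$. During that interval, at most $4r$ time units are spent in $\mathcal B$. Thus the total time in $\mathcal B$ is $O(r)$.

Since $v\,\partial_xk=f_1$,

$$\frac d{dt}\left(v_1-v_0-k(x_1,v_1)\right)=-\partial_vk\,(u+f_1).$$

The right side is $O(r^2)$ and vanishes outside $\mathcal B$, and the same is true of $k$. Integrating twice yields

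$$v_1-v_0=k(x_1,v_1)+O(r^3),\qquad x_1-x_0=O(r^3). \tag{26}$$

Near the dock, $k=0$. Take $r$ to be a sufficiently small multiple of $\delta^{1/3}$. Admissible measurement errors can then make the terminal states and position histories of the two plants appear identical on every excursion. The learner therefore outputs the same model and input for both.

The two drifts differ by a constant times $r$ in the supremum norm, which proves the drift bound. If both velocity errors were below $c'r^2$, then $x_1$ would cross $1$ with speed close to $3/2$. By (26), $|v_1-v_0|$ would be at least a fixed positive multiple of $r^2$ at that time. This is a contradiction for small $c'$. ∎

## VI. Conclusion

For fully actuated Lipschitz systems with known control effectiveness, return errors at one dock control the errors along the unmeasured path, provided the path is traversed at varying speeds. When the uncertainty level is sufficiently small, this estimate yields adaptation laws that never lose the plant and attain the optimal orders of position, velocity, and drift error.

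## VII. Limitations and Scope for Future Work

The constants come from repeated use of Gronwall's inequality and grow at least exponentially with $T$, so $\delta_0$ can be very small. Law 1 is an exhaustive search. Theorem 3 bounds the number of excursions, but not the cost of minimizing (10). The updates occur between dedicated excursions and identify the function, not the weights. The drift must be time invariant, and the system must be able to stop and to follow scaled copies of the path. No simulations or experiments are reported.

Knowledge of $g$ cannot simply be dropped. Let $\ddot x=u$ and $y=\phi(x)$, where $\phi$ is a diffeomorphism equal to the identity near the dock. Then $\ddot y=\phi''(x)\dot x^2+\phi'(x)u$ defines another fully actuated plant with the same return data and different unmeasured trajectories. Partially known $g$, underactuated systems, and the smallest sufficient number of excursions remain to be studied.

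## References

[1] O. S. Patil, E. J. Griffis, W. A. Makumi, and W. E. Dixon, "Simultaneous online system identification and control using composite adaptive Lyapunov-based deep neural networks," arXiv:2311.13056.

[2] R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon, "System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach," arXiv:2505.10678.

[3] "Improved dwell-times for switched nonlinear systems using memory regression extension," arXiv:2504.18457.

[4] H.-Y. Chen, Z. I. Bell, P. Deptula, and W. E. Dixon, "A switched systems approach to path following with intermittent state feedback," arXiv:1803.05584.

[5] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, 1991.

[6] D. Chang, W. Wu, C. R. Edwards, and F. Zhang, "Motion tomography: Mapping flow fields using autonomous underwater vehicles," *Int. J. Robot. Res.*, vol. 36, 2017.

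[7] B. P. Russo, R. Kamalapurkar, D. Chang, and J. A. Rosenfeld, "Motion tomography via occupation kernels," arXiv:2101.02677.

[8] "Discovering hidden dynamics and reconstructing continuous-time evolution of black-box systems from endpoint-only observations," arXiv:2612.18727.

[9] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory*, vol. 10, 1977.

[10] S. Arimoto, S. Kawamura, and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Systems*, vol. 1, 1984.

[11] J.-X. Xu, Y. Chen, T. H. Lee, and S. Yamamoto, "Terminal iterative learning control with an application to RTPCVD thickness control," *Automatica*, vol. 35, 1999.

[12] "Learning precisely timed feedforward control of the sensor-denied inverted pendulum," arXiv:1912.04922.

[13] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, 1985.

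[14] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *Proc. ICML*, 2015.

## Appendix A. Related Work

### 1. On Identification from Endpoint Data

The closest problem is motion tomography [6], in which ocean currents are estimated from the surfacing errors of underwater vehicles. The result in [7] analyzes an iterative reconstruction for first order kinematics, assuming an initial estimate near the true field and nearly straight trajectories. The method in [8] fits a library of candidate terms to paired initial and terminal states. Both use endpoints distributed over the domain. In the present paper, all endpoints lie near one state, and the stability estimate is global over a Lipschitz class.

The idea of characterizing a state by its future responses, used in Lemma 1, comes from realization theory. The uniqueness of minimal realizations [9] suggests that exact data should determine a smooth plant up to coordinates. It does not supply an error estimate or a procedure for collecting the data without losing the plant.

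### 2. On Learning from Repeated Trials

Iterative learning control [10] uses errors measured along the trajectory. Terminal iterative learning control [11] uses terminal measurements to regulate the terminal output. The result in [12] learns a feedforward input for a pendulum with a sensor-denied region. In contrast, Theorem 1 uses terminal measurements to bound the error along the whole trajectory.

The phase plane (4) is classical in robot path timing [13]. Gradual enlargement of a safe set through a Lipschitz bound is standard in safe exploration [14]. The update (10) is a Newton-type iteration with a frozen approximate derivative, whose inverse is controlled here by Theorem 1.

## Appendix B. Dwell-Time Conditions for Long Outages

Let $x_d\in C^2(\mathbb R)$ vanish for $t\le0$, with $x_d,\dot x_d,\ddot x_d$ bounded by a known constant. This reference need not return to the dock. Fix a smooth cutoff $\chi$ supported in $[0,4]$ and equal to one on $[1,3]$. Take $T=4$, and take $a$ so large that

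$$\gamma_j(s)\triangleq\chi(s)\,x_d(s+j-2)$$

belongs to $\Gamma$ for every integer $j\ge0$. With the model $\Phi_J$ from Theorem 2 and $X_d\triangleq(x_d,\dot x_d)$, apply

$$u=g^+(X_d)\left(\ddot x_d-\Phi_J(X_d)\right) \tag{27}$$

from the dock, with $\|d\|_\infty\le\delta$. Let $u_d$ denote (27) with $f$ in place of $\Phi_J$, and let $F(X,u)\triangleq(\dot x,f(X)+g(X)u)$.

Suppose that there are $\lambda\in\mathbb R$, $\epsilon>0$, and a symmetric $C^1$ matrix function $M(t)$, with $I\le M\le\bar m^2I$, such that

$$2\Delta^\top M\left(F(X',v)-F(X'',v)\right)+\Delta^\top\dot M\Delta\le2\lambda\Delta^\top M\Delta,\qquad\Delta\triangleq X'-X'', \tag{28}$$

whenever $X',X''$ are within $\epsilon$ of $X_d(t)$ and $v$ is within $\epsilon$ of $u_d(t)$. Thus $\lambda$ is an incremental growth rate of the true plant. Assumption 1 ensures that some such rate exists. The learner need not know it.

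**Corollary 1.** *Under the hypotheses of Theorem 2 and (28), the controller (27) ensures*

$$\|x(t)-x_d(t)\|\le b(t)\triangleq C\bar m\,\mathrm e^{|\lambda|}\,\delta\sum_{k=0}^{\lfloor t\rfloor}\mathrm e^{\lambda k}$$

*for as long as $b(t)+C\delta^{1/3}\le\epsilon$.*

*Proof.* Apply (19) and Theorem 1 to $\gamma_j$ at the nominal pace, and shift time. This gives an undisturbed solution $X_j$ of (3) on $[j-1,j+1]$, driven by (27), with

$$\|x_j-x_d\|_\infty+\int\|X_j-X_d\|\,dt\le C\delta,\qquad\|X_j-X_d\|_\infty\le C\delta^{2/3}.$$

By the integral bound, for each $j\ge1$ there is $t_j\in(j-1,j)$ with $\|X_j(t_j)-X_{j-1}(t_j)\|\le C\delta$. Since $\gamma_0$ vanishes for $s\le2$, (12) and Gronwall's inequality give $X_0(0)=O(\delta)$. Set $t_0=0$ and $\bar X\triangleq X_j$ on $[t_j,t_{j+1})$.

Theorem 2 gives $\|u-u_d\|\le C\delta^{1/3}$. While $\|X-X_d\|\le\epsilon$, (28) shows that

$$V\triangleq\left((X-\bar X)^\top M(X-\bar X)\right)^{1/2}$$

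satisfies $\dot V\le\lambda V+\bar m\delta$ almost everywhere between the times $t_j$. Its initial value and its jumps are at most $C\bar m\delta$, and each unit interval contains at most three jumps. Summing these contributions gives $V\le b(t)/2$ for a suitable $C$. Hence $\|X-X_d\|\le b(t)/2+C\delta^{2/3}<\epsilon$ under the stated condition, so the estimate continues to apply. Finally, $\|x-x_d\|\le V+C\delta\le b(t)$. ∎

For fixed $\epsilon$ and small $\delta$, the permissible outage is therefore unlimited if $\lambda<0$, at least of order $\epsilon/\delta$ if $\lambda=0$, and at least $\lambda^{-1}\ln(\epsilon/\delta)$ minus a constant if $\lambda>0$. The last two orders cannot be improved in general, even when $f$ is known. For the plants $\ddot x=-\dot x+u+d$ and $\ddot x=\lambda^2x+u+d$, the disturbances $\pm\delta$ separate the solutions by order $\delta t$ and $\delta\mathrm e^{\lambda t}$, respectively, under every open-loop input.
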